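# An Almost Everywhere Law of the Iterated Logarithm for the Nearest Neighbor Estimator of an Arbitrary Multivariate Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralescu (1995) proved a law of the iterated logarithm (LIL) for the $k_n$ nearest neighbor (nn) estimator at continuity points of a density $f$, under monotonicity conditions on $k_n$. We assume only that $k_n/n\to0$ and $k_n/\log\log n\to\infty$. In Euclidean dimension $p\ge2$ we show that the estimator, with the same deterministic centering, obeys an exact LIL at almost every point of $\{f>0\}$, for every density $f$. The constant is the classical one multiplied by $\sqrt\theta$, where $\theta\in[1,2]$ is an explicit exponent of the sequence $k_n$, equal to 1 when $k_n$ is nondecreasing. The result extends to kernel-type nn estimators for a class of kernels that includes the Gaussian kernel and all Lipschitz kernels of bounded support. The almost everywhere law is false for $p=1$, and for $p\ge2$ it is false for a certain discontinuous kernel. In these two cases no rate of convergence is valid for all densities.

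*AMS subject classifications:* 62G07, 60F15, 42B25.

*Key words and phrases:* density estimators, nearest neighbor, law of the iterated logarithm, spherical maximal function.

## 1. Introduction and Background

Nearest neighbor estimators let the data choose the amount of smoothing at each point, and their consistency requires no smoothness of the density. It is natural to ask whether their exact almost sure fluctuations are equally insensitive to smoothness.

Let $X_1,X_2,\dots$ be independent points of $\mathbf R^p$ with law $\mu$ and Borel density $f$. Write $\lambda$ for Lebesgue measure, $B(x,r)$ for the closed Euclidean ball, $B=B(0,1)$ and $c_0=\lambda(B)$. Given integers $1\le k_n\le n$, let $R_n=R_n(x)$ be the $k_n$th smallest of $\|X_1-x\|,\dots,\|X_n-x\|$. The estimator of Loftsgaarden and Quesenberry (1965) and its kernel-type version are

$$g_n^*(x)=\frac{k_n}{nc_0R_n^p},\qquad g_n(x)=\frac1{nR_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{R_n}\Big).\tag{1.1}$$

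Put $t_n=k_n/n$, $L_n=\log\log n$ and $H(r)=H_x(r)=\mu(B(x,r))$. Let $b_n$ be the smallest solution of $H(b_n)=t_n$. The deterministic counterparts of (1.1) are

$$\bar g_n^*(x)=\frac{t_n}{c_0b_n^p},\qquad \bar g_n(x)=m_K(b_n),\qquad\text{where } m_K(h)=\frac1{h^p}\int K\Big(\frac{x-y}h\Big)f(y)\,dy.\tag{1.2}$$

Using Kiefer's (1972) theorem on intermediate order statistics, Ralescu (1995, Theorem 1) showed that

$$\limsup_{n\to\infty}\pm\sqrt{\frac{k_n}{2L_n}}\,[g_n^*(x)-\bar g_n^*(x)]=f(x)\quad\text{a.s.}\tag{1.3}$$

if $f$ is continuous and positive at $x$, $k_n\uparrow\infty$, $k_n/n\sim\delta_n\downarrow0$ and $n\delta_n/L_n\uparrow\infty$. His Theorem 2, which builds on Hall (1981), treats spherically symmetric kernels of bounded support. It requires $f$ to be Lipschitz near $x$ and, among other conditions, $k_nL_n/(\log n)^4\to\infty$. An LIL for $g_n^*$ is also the subject of Hong *et al.* (1992), which we have not been able to consult.

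For deterministic bandwidths, general LILs for local empirical processes were obtained by Deheuvels and Mason (1994), Einmahl and Mason (1997) and Arcones (1997). Varron (2012) proved an upper bound for the local uniform empirical process that holds over a whole range of bandwidths, at the cost of a factor $\sqrt2$. For nn methods, Biau *et al.* (2011) and Portier (2021) give central limit theorems, and Biau and Devroye (2015) present the theory of consistency at almost every point for arbitrary densities. We know of no exact LIL for (1.1) that holds for arbitrary densities, or for arbitrary sequences satisfying

$$k_n/n\to0,\qquad k_n/L_n\to\infty.\tag{1.4}$$

This paper proves a law that covers both when $p\ge2$. Lebesgue's differentiation theorem is not enough for this. The difference $g_n^*-\bar g_n^*$ is governed by the average of $f$ over the annulus between the radii $b_n$ and $R_n$, and the relative width of this annulus tends to zero. We bound these averages from below by applying the spherical maximal theorem of Stein (1976) and Bourgain (1986) to truncations of $f$. That theorem gives no upper bound for merely integrable $f$. Instead we prove a geometric lemma, in the spirit of Stone's (1977) lemma, which gives the upper bound for sufficiently many $n$.

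Section 2 treats $g_n^*$. In particular, for $p\ge2$ and nondecreasing $k_n$ satisfying (1.4), relation (1.3) holds at $\mu$-almost every $x$, whatever the density. Section 3 treats kernel-type estimators and shows that restrictions on the dimension and on the kernel are unavoidable. The Appendix contains the proof of the probabilistic lemma and the counterexamples.

## 2. The LIL for the Uniform Kernel

The *cell* $(j,l)$ is the set of integers $n$ with $2^j\le n<2^{j+1}$ and $2^l\le k_n<2^{l+1}$. For $N\subset\mathbf N$, let $D_j(N)$ be the number of $l$ for which the cell $(j,l)$ meets $N$. Define

$$\theta(N)=\inf\Big\{s>0:\ \sum_{j\ge1}D_j(N)\,j^{-s}<\infty\Big\},\qquad\theta=\theta(\mathbf N).\tag{2.1}$$

Since $1\le D_j(\mathbf N)\le j+1$, we have $1\le\theta\le2$. A similar count of blocks governs the LIL for partial sums along subsequences (Weber, 1990).

We write $\xi_n\rightsquigarrow I$ if, with probability one, $\{\xi_n\}$ is bounded and its set of limit points is $I$. The letters $c,C$ denote positive constants that may change from line to line, and $\varepsilon_n=\sqrt{L_n/k_n}$. Exceptional sets of points $x$ may depend on $f$ and $\{k_n\}$.

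**THEOREM 1.** *Assume* (1.4). *Then*

$$\sqrt{\frac{k_n}{2L_n}}\,[g_n^*(x)-\bar g_n^*(x)]\rightsquigarrow\big[-f(x)\sqrt\theta,\ f(x)\sqrt\theta\big]\tag{2.2}$$

(a) *for $p\ge1$, at every $x$ where $f$ is continuous and positive;*

(b) *for $p\ge2$ and every density $f$, at $\mu$-almost every $x$.*

*Proof.* We write the left side of (2.2) as a local empirical process multiplied by a random factor $\alpha_n$. We then show that $\alpha_n$ is asymptotically at most 1, and that it may be replaced by 1 on a sufficiently large set of $n$.

The empirical process is handled by the following lemma, stated in the generality needed in Section 3. Let $\mathcal V$ be the linear span of the Borel functions $\varphi$ that are nonincreasing along each ray from the origin and satisfy $0\le\varphi(z)\le C(1+\|z\|)^{-p-\gamma}$ for some $C,\gamma>0$. Put

$$S_n(\varphi,h)=\sum_{i=1}^n\varphi\Big(\frac{x-X_i}h\Big)-nh^pm_\varphi(h),\qquad\zeta_n(\varphi)=\frac{S_n(\varphi,R_n)}{\sqrt{2k_nL_n}},\qquad\sigma(\varphi)=\frac{\|\varphi\|_2}{\sqrt{c_0}}.$$

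**LEMMA 1.** *Assume* (1.4). *Let $x$ be a Lebesgue point of $f$ with $f(x)>0$, and let $\varphi\in\mathcal V$.*

(i) *Almost surely, $R_n/b_n\to1$ and $\limsup|\zeta_n(\varphi)|\le\sigma(\varphi)\sqrt\theta$.*

(ii) *If $N$ is nonrandom and $\theta(N)=\theta$, then almost surely every $u$ with $|u|\le\sigma(\varphi)\sqrt\theta$ is a limit point of $\{\zeta_n(\varphi)\}_{n\in N}$.*

The proof is in the Appendix. At such a point $\bar g_n^*(x)\to f(x)$, and so $g_n^*(x)\to f(x)$ a.s.

An *annulus about $x$* is a set $\{y:r<\|y-x\|\le r'\}$ with $0\le r<r'$. The bounding spheres are null sets and will be ignored. Call $x$ *regular* if it is a Lebesgue point of $f$, $f(x)>0$, and

$$\omega(x,\delta):=\sup_{A\subset B(x,\delta)}\frac1{\lambda(A)}\int_A(f(x)-f(y))^+dy\to0\quad\text{as }\delta\to0,\tag{2.3}$$

where the supremum is over annuli about $x$. The points in (a) are regular.

**LEMMA 2.** *If $p\ge2$, then $\mu$-almost every point is regular.*

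*Proof.* Let $p/(p-1)<q<\infty$. The theorem of Stein ($p\ge3$) and Bourgain ($p=2$) states that, for continuous $\psi$ of compact support, the supremum over $r>0$ of the mean of $|\psi|$ on the sphere $\{y:\|y-x\|=r\}$ has $L^q(dx)$ norm at most $C\|\psi\|_q$.

Let $\mathcal M\psi(x)$ be the supremum of the means of $|\psi|$ over annuli about $x$. These means are averages of spherical means, so $\|\mathcal M\psi\|_q\le C\|\psi\|_q$. Fatou's lemma extends this bound to all $\psi\in L^q$. It follows that, for $\psi\in L^q$,

$$\lim_{\delta\to0}\ \sup_{A\subset B(x,\delta)}\frac1{\lambda(A)}\int_A|\psi(y)-\psi(x)|\,dy=0\quad\text{for a.e. }x.\tag{2.4}$$

Indeed, for every continuous $\psi_0$ of compact support the left side is at most $\mathcal M(\psi-\psi_0)(x)+|\psi-\psi_0|(x)$, whose $L^q$ norm can be made arbitrarily small. Apply (2.4) to $\psi=\min(f,M)$ for $M=1,2,\dots$. If $M\ge f(x)$, then $(f(x)-f(y))^+\le|\psi(y)-\psi(x)|$, and (2.3) follows. ∎

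Fix a regular point $x$. Almost surely $B(x,R_n)$ contains exactly $k_n$ of the first $n$ observations, so

$$S_n(1_B,R_n)=n[t_n-H(R_n)].\tag{2.5}$$

This quantity is a.s. nonzero, because $H(R_n)$ is a uniform order statistic. Let $A_n$ be the annulus about $x$ between the radii $b_n$ and $R_n$, and set

$$\alpha_n=\bar g_n^*(x)\,\lambda(A_n)/\mu(A_n).$$

By (2.3), $\mu(A_n)\ge(f(x)-o(1))\lambda(A_n)$. Hence

$$0\le\alpha_n\le1+o(1)\quad\text{a.s.}\tag{2.6}$$

The definition of $\alpha_n$ can be rewritten as

$$t_n\big(R_n^p/b_n^p-1\big)=\alpha_n[H(R_n)-t_n].\tag{2.7}$$

From (2.5)–(2.7) and Lemma 1(i) we obtain

$$R_n/b_n-1=O(\varepsilon_n)\quad\text{a.s.},\tag{2.8}$$

as well as the identity

$$\sqrt{\frac{k_n}{2L_n}}\,[g_n^*(x)-\bar g_n^*(x)]=g_n^*(x)\,\alpha_n\,\zeta_n(1_B).\tag{2.9}$$

Since $\sigma(1_B)=1$, the sequence in (2.2) is a.s. bounded and has no limit point outside the stated interval.

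To show that every point of the interval is reached, put $w_n=3\varepsilon_nt_n$. For large $n$ define

$$\Sigma_n(x)=\{y:|H_x(\|y-x\|)-t_n|<w_n\},\qquad\Delta_n(x)=1-\frac{f(x)\lambda(\Sigma_n(x))}{2w_n}.$$

The set $\Sigma_n(x)$ is a nonrandom annulus of $\mu$-measure $2w_n$. By (2.5),

$$|\zeta_n(1_B)|=\frac{3\mu(A_n)}{\sqrt2\,w_n}.\tag{2.10}$$

As $\theta\le2$, Lemma 1(i) shows that a.s. $A_n\subset\Sigma_n(x)$ for large $n$.

Let $\nu=\mu-f(x)\lambda$. By (2.3), uniformly over annuli $A\subset\Sigma_n(x)$ about $x$, we have $\lambda(A)=O(w_n)$ and $\nu(A)\ge-o(w_n)$. The set $\Sigma_n(x)\setminus A_n$ consists of two such annuli, so

$$-o(w_n)\le\nu(A_n)\le\nu(\Sigma_n(x))+o(w_n)=(2\Delta_n(x)+o(1))w_n.$$

Also $(1-\alpha_n)\mu(A_n)=\nu(A_n)+o(w_n)$. Together with (2.10), this gives

$$|(1-\alpha_n)\zeta_n(1_B)|\le5\Delta_n(x)^++o(1)\quad\text{a.s.}\tag{2.11}$$

We therefore need the sets $N_\eta(x)=\{n:\Delta_n(x)\le\eta\}$ to satisfy

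$$\theta(N_\eta(x))=\theta\quad\text{for every }\eta>0.\tag{2.12}$$

In case (a) this is clear, since $\Delta_n(x)\to0$. Case (b) is covered by the next lemma.

**LEMMA 3.** *Assume $p\ge2$ and* (1.4). *Then $\mu\{x:\Delta_n(x)>\eta\}\to0$ for every $\eta>0$, and* (2.12) *holds for $\mu$-almost every $x$.*

*Proof.* By Lemma 2 and the theorems of Lusin and Egorov, there is a compact set $E$ of regular points, with $\mu(E)$ as close to 1 as we wish, such that $f|_E$ is continuous and

$$H_x(r)/(c_0r^p)\to f(x),\qquad\omega(x,r)\to0\qquad(r\to0)$$

uniformly on $E$. In particular $f$ is bounded on $E$, and $a=\min_Ef>0$. For large $n$,

$$ct_n^{1/p}\le\|y-x\|\le Ct_n^{1/p}\qquad(x\in E,\ y\in\Sigma_n(x)).\tag{2.13}$$

We claim that, for large $n$ and all $y\in\mathbf R^p$,

$$\lambda\{x\in E:y\in\Sigma_n(x)\}\le Cw_n.\tag{2.14}$$

Fix a unit vector $e$. Suppose that $x=y+se$ and $x'=y+(s+d)e$, with $s,d>0$, both belong to the set in (2.14). The balls $B(x,s)\subset B(x',s+d)$ both have $\mu$-measure within $w_n$ of $t_n$. Their difference thus has $\mu$-measure less than $2w_n$. Since

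$$\|z-x'\|^2=\|z-x\|^2-2d\langle z-x,e\rangle+d^2,$$

this difference contains the half $A'=A\cap\{z:\langle z-x,e\rangle\ge0\}$ of the annulus

$$A=\{z:s^2<\|z-x\|^2\le s^2+2sd\}.$$

Consequently, for large $n$,

$$2w_n\ge\mu(A')\ge\big[\tfrac12f(x)-\omega(x,s+d)\big]\lambda(A)\ge\frac{ac_0}4\big[(s^2+2sd)^{p/2}-s^p\big]\ge\frac{ac_0p}4\,s^{p-1}d.$$

By (2.13), the set in (2.14) therefore meets each ray from $y$ in a set of diameter at most $Cw_nt_n^{-(p-1)/p}$. It also lies in $B(y,Ct_n^{1/p})$. Integration in polar coordinates about $y$ proves (2.14).

Fubini's theorem now gives

$$\int_E\mu(\Sigma_n(x)\setminus E)\,dx\le Cw_n\,\mu\{y:0<\operatorname{dist}(y,E)\le Ct_n^{1/p}\}=o(w_n).\tag{2.15}$$

By the uniform continuity of $f|_E$, we have $\mu(\Sigma_n(x)\cap E)\le(1+o(1))f(x)\lambda(\Sigma_n(x))$ uniformly in $x\in E$. Hence, uniformly on $E$,

$$\Delta_n(x)\le\frac{\mu(\Sigma_n(x)\setminus E)}{2w_n}+o(1).$$

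The first assertion follows from (2.15), Markov's inequality and the boundedness of $f$ on $E$.

For the second assertion, fix rationals $\eta>0$ and $0<s<\theta$. List the nonempty cells with $j$ large as $(j_i,l_i)$, $i\ge1$, and pick $n_i$ in the $i$th cell. Then $\sum_ij_i^{-s}=\infty$. By the first assertion, the functions

$$Y_m(x)=\sum_{i\le m}j_i^{-s}1\{\Delta_{n_i}(x)>\eta\}\Big/\sum_{i\le m}j_i^{-s}$$

satisfy $\int Y_m\,d\mu\to0$. Thus $\liminf Y_m=0$ $\mu$-a.e., by Fatou's lemma. If $\sum_jD_j(N_\eta(x))j^{-s}$ converges, however, then $Y_m(x)\to1$. So this series diverges $\mu$-a.e. Varying $s$ and $\eta$ gives (2.12). ∎

Finally, let $x$ be regular and satisfy (2.12). Apply Lemma 1(ii) to $N_\eta(x)$ for $\eta=1,\frac12,\frac13,\dots$. By (2.11), almost surely each point of $[-\sqrt\theta,\sqrt\theta]$ lies within $5\eta$ of a limit point of $\alpha_n\zeta_n(1_B)$. The set of limit points is closed, so (2.9) yields (2.2). This proves Theorem 1. ∎

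*Remarks.*

1. In either case of Theorem 1, the classical law (1.3) holds *if and only if* $\theta=1$. This is so for every nondecreasing $k_n$. Indeed, $j+l$ then increases at each change of cell, so at most $2i+1$ cells with $j\le i$ are nonempty. Thus part (a) contains Ralescu's Theorem 1.

2. Every $\theta_0\in[1,2]$ occurs, even with $k_n=n^{1/2+o(1)}$. For large $j$ put $d_j=\lceil j^{\theta_0-1}/\log j\rceil$, and let $k_n=2^{\lfloor j/2\rfloor+(n\bmod d_j)}$ for $2^j\le n<2^{j+1}$. Then $D_j(\mathbf N)=d_j$ and $\theta=\theta_0$.

3. The upper bound in (2.2) holds at every regular point. Its exceptional set therefore does not depend on $\{k_n\}$.

## 3. Kernel-Type NN Estimators

The kernels in this section need not be nonnegative or spherically symmetric. Let $\mathcal L$ be the class of Borel functions $K$ such that, for each unit vector $e$, the function $r\mapsto K(re)$ is absolutely continuous on $[0,\infty)$, tends to 0 at infinity, and satisfies

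$$|\partial_rK(re)|\le C(1+r)^{-p-1-\gamma}\quad\text{a.e.},$$

with $C,\gamma>0$ independent of $e$. This class contains the Gaussian kernel and all Lipschitz kernels of bounded support. With $\Psi(z)=(1+\|z\|)^{-p-\gamma}$, the decomposition $K=(K+C\Psi)-C\Psi$ shows that $\mathcal L\subset\mathcal V$. The class $\mathcal V$ also contains $K_0(\|\cdot\|)$ whenever $K_0$ has bounded variation and bounded support.

**THEOREM 2.** *Assume* (1.4). *Let $K=K_1+K_2$ with $K_1\in\mathcal L$, and put $\Lambda(x)=f(x)\big(\theta c_0\int K^2\big)^{1/2}$. Then*

$$\sqrt{\frac{k_n}{2L_n}}\,[g_n(x)-\bar g_n(x)]\rightsquigarrow[-\Lambda(x),\Lambda(x)]\tag{3.1}$$

(a) *at every $x$ where $f$ is continuous and positive, if $p\ge1$ and $K_2\in\mathcal V$ has bounded support;*

(b) *at $\mu$-almost every $x$, for every density $f$, if $p\ge2$, $K_2=J1_B$ for a constant $J$, and $\|K_1\|_2\le\|K\|_2$;*

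(c) *at $\mu$-almost every $x$, if $p\ge2$, $f\in L^q_{\rm loc}$ for some $q>p/(p-1)$, and $K_2=K_0(\|\cdot\|)$ with $K_0$ of bounded variation and bounded support.*

The norm condition in (b) holds when $J=0$, and also when $J\ge0$ and $K_1\ge0$.

*Proof.* We may assume that $x$ is regular and satisfies (2.12). In case (c) we may also assume, by localization, that (2.4) holds at $x$ with $\psi=f$. By the definitions, the left side of (3.1) equals

$$c_0g_n^*(x)\zeta_n(K)+\frac{m_K(R_n)-m_K(b_n)}{\sqrt2\,\varepsilon_n}.\tag{3.2}$$

By Lemma 1, the first term has the limit set in (3.1). It remains to study the second.

Write $\varphi_h(z)=h^{-p}\varphi(z/h)$. As $\int\varphi_h$ does not depend on $h$,

$$|m_\varphi(h')-m_\varphi(h)|\le\int|\varphi_{h'}(z)-\varphi_h(z)|\,|f(x-z)-f(x)|\,dz.\tag{3.3}$$

Let $h\le h'\le2h$ and $h\to0$. For $\varphi=K_1$, differentiation in $h$ gives $|\varphi_{h'}-\varphi_h|\le C(h'/h-1)\Psi_{h'}$. By the Lebesgue point estimate (A.1) in the Appendix, the right side of (3.3) is $o(h'/h-1)$. Hence, by (2.8),

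$$m_{K_1}(R_n)-m_{K_1}(b_n)=o(\varepsilon_n)\quad\text{a.s.}\tag{3.4}$$

If $\varphi\ge0$ is integrable and nonincreasing along rays, then $\varphi(z/h')\ge\varphi(z/h)$, and therefore

$$\|\varphi_{h'}-\varphi_h\|_1\le2\big[1-(h/h')^p\big]\|\varphi\|_1.$$

By linearity, $\|\varphi_{h'}-\varphi_h\|_1=O(h'/h-1)$ for $\varphi=K_2$, and this difference is supported in $B(0,Ch)$.

In case (a), $f(x-z)-f(x)\to0$ uniformly on that ball. In case (c), $|\varphi_{h'}-\varphi_h|$ is radial, and by (2.4) the essential supremum over $r\le Ch$ of the mean of $|f(x-z)-f(x)|$ on $\{\|z\|=r\}$ tends to 0. In both cases the right side of (3.3) is $o(h'/h-1)$. So (3.4) holds for $K_2$ as well, and (3.1) follows.

In case (b) we compute the contribution of $K_2$ exactly. By (2.5) and (2.7),

$$m_{1_B}(R_n)-m_{1_B}(b_n)=\frac{H(R_n)-t_nR_n^p/b_n^p}{R_n^p}=-\frac{(1-\alpha_n)S_n(1_B,R_n)}{nR_n^p}.$$

Thus (3.2) equals $c_0g_n^*(x)\xi_n+o(1)$, where

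$$\xi_n=\zeta_n(K)-J(1-\alpha_n)\zeta_n(1_B)=\alpha_n\zeta_n(K)+(1-\alpha_n)\zeta_n(K_1).$$

By (2.6), the last expression is a convex combination of $\zeta_n(K)$ and $\zeta_n(K_1)$, up to $o(1)$. Since $\sigma(K_1)\le\sigma(K)$, Lemma 1(i) gives $\limsup|\xi_n|\le\sigma(K)\sqrt\theta$ a.s. By (2.11), we have $|\xi_n-\zeta_n(K)|\le5|J|\eta+o(1)$ along $N_\eta(x)$. Apply Lemma 1(ii) and let $\eta\to0$ to obtain (3.1). ∎

Weak differentiability is enough to center the estimator at $f(x)$.

**COROLLARY.** *In case* (b) *of Theorem 2, let $K$ be even, with bounded support and $\int K=1$. Suppose that $f$ belongs to the Sobolev space $W^{2,1}_{\rm loc}$ and that*

$$\sqrt{k_n/(2L_n)}\,(k_n/n)^{2/p}\to\tau\in[0,\infty).$$

*Then for $\mu$-almost every $x$, almost surely,*

$$\limsup_{n\to\infty}\pm\sqrt{\frac{k_n}{2L_n}}\,[g_n(x)-f(x)]=\Lambda(x)\pm\frac{\tau}{2(c_0f(x))^{2/p}}\int\langle D^2f(x)z,z\rangle K(z)\,dz.$$

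*Proof.* By Calderón and Zygmund (1961), at almost every $x$ the second order Taylor polynomial $P_x$, formed from the weak derivatives, satisfies $\int_{B(x,r)}|f-P_x|=o(r^{p+2})$. Hence

$$\bar g_n(x)-f(x)=\tfrac12b_n^2\int\langle D^2f(x)z,z\rangle K(z)\,dz+o(b_n^2).$$

Now use $b_n^p\sim t_n/(c_0f(x))$ and (3.1). ∎

*Remarks.*

4. For $K=K_0(\|\cdot\|)$ and $\theta=1$, the constant $\Lambda(x)$ is that of Ralescu's Theorem 2. For $K_0$ of bounded variation, a property used in his proof, case (a) gives his conclusion without the Lipschitz condition on $f$ and without the $(\log n)^4$ condition on $k_n$.

5. For $\tau>0$ the Corollary gives the exact constant at the rate $(L_n/n)^{2/(p+4)}$. When $p\ge3$ it covers densities that are essentially unbounded on every ball.

Case (b) cannot be extended to $p=1$, nor to all the kernels of case (c). In both situations every rate fails.

**THEOREM 3.** *Let $k_n$ be nondecreasing and satisfy* (1.4), *and let $a_n>0$ tend to 0. Suppose that either*

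(a) *$p=1$ and $K=1_B/c_0$, so that $g_n=g_n^*$ a.s.; or*

(b) *$p\ge2$ and $K$ is the uniform density on $B(0,2)$.*

*Then there is a density $f$ such that, for $\mu$-almost every $x$,*

$$\limsup_{n\to\infty}|g_n(x)-\bar g_n(x)|/a_n=\infty\quad\text{a.s.}$$

*In case* (a), *$f$ can be taken to be the uniform density on a compact set.*

## Appendix

### A.1. Proof of Lemma 1

Put $Z_i=x-X_i$ and $\rho_n=(t_n/(c_0f(x)))^{1/p}$, so that $b_n\sim\rho_n$. The function

$$I(r)=r^{-p}\int_{\|z\|\le r}|f(x-z)-f(x)|\,dz$$

is bounded on $(0,\infty)$ and tends to 0 as $r\to0$. Splitting $\mathbf R^p$ into dyadic shells gives, for every $\gamma>0$,

$$h^{-p}\int\Psi(z/h)\,|f(x-z)-f(x)|\,dz\le C\sum_{i\ge0}2^{-i\gamma}I(2^ih)\to0\qquad(h\to0).\tag{A.1}$$

Hence, for $\varphi\in\mathcal V$,

$$E\varphi(Z_1/h)=h^p\Big[f(x)\int\varphi+o(1)\Big],\qquad\operatorname{Var}\varphi(Z_1/\rho_n)=t_n[\sigma(\varphi)^2+o(1)].\tag{A.2}$$

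Uniformly over $n$ in the nonempty cells $(j,l)$, as $j\to\infty$, we have $L_n\sim\log j$, $2^l/\log j\to\infty$ and $2^{l-j}\to0$. Moreover $2^{l-j-1}<t_n<2^{l-j+1}$. Probabilities of order $j^{-3}$ are summable over all nonempty cells.

We use two classical facts about a sum $T$ of independent centered variables, bounded by a fixed constant $C$, with $\operatorname{Var}T=V$.

- *Bernstein's maximal inequality.* The probability that some partial sum exceeds $y$ in absolute value is at most $2\exp\{-y^2/(2V+2Cy/3)\}$.
- *Kolmogorov's exponential bounds* (see Stout, 1974, Section 5.2). If $y\to\infty$ and $y^2/V\to0$, then

$$P\{T\ge y\sqrt V\}=\exp\{-(1+o(1))y^2/2\}.\tag{A.3}$$

*Step 1: an oscillation inequality.* Let $0\le\varphi\le1$ be Borel and nonincreasing along rays. Fix $0<h_0<h_1$ and put $\pi(h)=E[\varphi(Z_1/h)-\varphi(Z_1/h_0)]$. We show that if $\pi(h_1)\le v\le\frac12$ and $0<y\le4n_0v$, then

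$$P\Big\{\max_{n\le n_0}\sup_{h_0\le h\le h_1}|S_n(\varphi,h)-S_n(\varphi,h_0)|>y\Big\}\le32\exp\Big(-\frac{y^2}{8n_0v}\Big).\tag{A.4}$$

Let $U_i$ be independent uniform variables on $(0,1)$, independent of the sample. The events

$$\Gamma_i(h)=\{\varphi(Z_i/h_0)<U_i\le\varphi(Z_i/h)\},\qquad h_0\le h\le h_1,$$

increase with $h$ and have probability $\pi(h)$. The function $\pi$ is continuous, because dilation is continuous in $L^1$.

On $\Gamma_i(h_1)$ let $\xi_i=\inf\{\pi(h):\Gamma_i(h)\text{ occurs}\}$. Off $\Gamma_i(h_1)$ let $\xi_i$ be an independent uniform variable on $(\pi(h_1),1)$. Then

$$\{\xi_i<\pi(h)\}\subset\Gamma_i(h)\subset\{\xi_i\le\pi(h)\},$$

so the $\xi_i$ are independent and uniform on $(0,1)$. Put

$$W=\max_{n\le n_0}\sup_{s\le v}|M_{n,s}|,\qquad M_{n,s}=\frac1{1-s}\sum_{i\le n}(1\{\xi_i\le s\}-s).$$

The difference $S_n(\varphi,h)-S_n(\varphi,h_0)$ is the conditional expectation of $\sum_{i\le n}(1_{\Gamma_i(h)}-\pi(h))$ given the sample. So the maximum in (A.4) is at most $E(W\mid Z_1,Z_2,\dots)$.

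The array $M_{n,s}$ is a martingale in each index. Apply Doob's $L^2$ inequality to the submartingale $\sup_s\exp(\pm\beta M_{n,s}/2)$ in $n$, and then in $s$. For $0\le\beta\le1$ this gives

$$Ee^{\beta W}\le16\big(Ee^{\beta M_{n_0,v}}+Ee^{-\beta M_{n_0,v}}\big)\le32e^{2\beta^2n_0v},$$

since the summands of $M_{n_0,v}$ are bounded by 1 and have variance at most $2v$. The inequalities of Jensen and Markov, with $\beta=y/(4n_0v)$, prove (A.4).

*Step 2: small changes of radius.* For $\varphi\in\mathcal V$ there is a constant $C$ such that, for every $0<\eta<1$,

$$\limsup_{n\to\infty}\ \sup_{|\log(h/\rho_n)|\le\eta}\frac{|S_n(\varphi,h)-S_n(\varphi,\rho_n)|}{\sqrt{2k_nL_n}}\le C\sqrt\eta\quad\text{a.s.}\tag{A.5}$$

By linearity we may take $\varphi$ as in Step 1. For each nonempty cell $(j,l)$ there are $O(1/\eta)$ intervals $[h_0,e^{3\eta}h_0]$, with $h_0^p\le C2^{l-j}$, such that each $[e^{-\eta}\rho_n,e^\eta\rho_n]$ with $n$ in the cell lies in one of them.

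By (A.2), for large $j$ we may apply (A.4) to these intervals with

$$v=C\eta2^{l-j},\qquad n_0=2^{j+1},\qquad y=\sqrt{24n_0v\log j}.$$

Each probability is at most $32j^{-3}$, and $y\le C\sqrt{\eta k_nL_n}$ on the cell. The Borel–Cantelli lemma gives (A.5).

*Step 3: proof of* (i). Write $\sigma=\sigma(\varphi)$, and fix $s>\theta$ and $0<\eta<1$. Split each nonempty cell into $O(\eta^{-2})$ pieces, on each of which $n$ and $t_n$ vary by factors of at most $e^\eta$. Let $n'$ be the largest element of a piece. By Bernstein's inequality and (A.2), for large $j$,

$$P\Big\{\max_{n\le n'}|S_n(\varphi,\rho_{n'})|>(\sigma+\eta)\sqrt{2sk_{n'}\log j}\Big\}\le2j^{-s}.$$

These bounds are summable over all pieces, by (2.1). On the piece, $k_{n'}\le e^{2\eta}k_n$ and $|\log(\rho_{n'}/\rho_n)|\le\eta$. So, by (A.5),

$$\limsup_{n\to\infty}\frac{|S_n(\varphi,\rho_n)|}{\sqrt{2k_nL_n}}\le e^\eta(\sigma+\eta)\sqrt s+C\sqrt\eta\quad\text{a.s.}$$

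Letting $\eta\downarrow0$ and $s\downarrow\theta$ gives the bound $\sigma\sqrt\theta$.

Take $\varphi=1_{B(0,a)}$. It follows that a.s. $B(x,a\rho_n)$ contains $(a^p+o(1))k_n$ of the first $n$ observations, for each rational $a>0$. Hence $R_n/\rho_n\to1$ a.s. By (A.5), replacing $R_n$ by $\rho_n$ in $\zeta_n(\varphi)$ changes it by $o(1)$ a.s., for each $\varphi\in\mathcal V$. This proves (i).

*Step 4: proof of* (ii). The truncations $\varphi(z)1\{1/M<\|z\|\le M\}$ belong to $\mathcal V$ and converge to $\varphi$ in $L^2$. By (i), we may thus assume that $\varphi$ vanishes outside $\{1/M<\|z\|\le M\}$ for some $M>1$, and that $\sigma>0$. Since $\varphi$ may be replaced by $-\varphi$ and limit sets are closed, it suffices to treat a fixed $u\in(0,\sigma\sqrt\theta)$.

Fix $\eta>0$ and $s$ with $u^2/\sigma^2<s<\theta$. Choose an integer $Q$ so large that

$$2^{(Q-2)/p}\ge M^2,\qquad u^2<s\sigma^2(1-2^{1-Q}),\qquad2\sigma2^{(1-Q)/2}\le\eta.$$

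The sum of $j^{-s}$ over the cells that meet $N$ diverges. It still diverges when we require $j\ge Q$ and restrict $(j,l)$ to a suitable residue class modulo $Q$. List the remaining cells lexicographically as $(j_m,l_m)$, and pick $n_m\in N$ in the $m$th one. Put

$$h_m=\rho_{n_m},\qquad y_m=\sqrt{2k_{n_m}\log j_m},\qquad I_m=\{i:2^{j_m+1-Q}<i\le n_m\},$$

$$T_m=\sum_{i\in I_m}[\varphi(Z_i/h_m)-E\varphi(Z_1/h_m)].$$

The sum $S_{n_m}(\varphi,h_m)-T_m$ has variance at most $(\sigma^2+o(1))2^{1-Q}k_{n_m}$. By Bernstein's inequality, for large $m$ it exceeds $\eta y_m$ in absolute value with probability at most $2j_m^{-3}$. Almost surely this happens only finitely often.

Let $\mathcal F_m$ be generated by the variables $Z_i$ with $i\le2^{j_m+1-Q}$ and the variables $Z_i1\{\|Z_i\|\le h_m/M\}$ with $i\le2^{j_m+1}$. For each $m$, either $j_{m+1}\ge j_m+Q$, or else $j_{m+1}=j_m$ and $h_{m+1}\ge M^2h_m$. In both cases $\mathcal F_m\subset\mathcal F_{m+1}$, and $T_m$ is $\mathcal F_{m+1}$-measurable.

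Let $\pi_m=H(h_m/M)$, so that $\pi_m\le2t_{n_m}$ for large $m$. Let $\nu_m$ be the number of $i\in I_m$ with $\|Z_i\|>h_m/M$. By Bernstein's inequality, for large $m$ the event

$$G_m=\big\{\,|\nu_m-(1-\pi_m)|I_m||\le3y_m\big\}\in\mathcal F_m$$

fails with probability at most $2j_m^{-3}$. So a.s. $G_m$ occurs for all large $m$.

Given $\mathcal F_m$, these $\nu_m$ points are independent, each with the law of $Z_1$ conditioned on $\|Z_1\|>h_m/M$. The other points of $I_m$ have $\varphi(Z_i/h_m)=0$. Hence, uniformly on $G_m$,

$$E(T_m\mid\mathcal F_m)=\Big(\frac{\nu_m}{1-\pi_m}-|I_m|\Big)E\varphi(Z_1/h_m)=O(t_{n_m}y_m)=o(y_m),$$

$$\operatorname{Var}(T_m\mid\mathcal F_m)=(1+o(1))\sigma_m^2k_{n_m},$$

where $\sigma_m^2=\sigma^2|I_m|/n_m$ lies between $\sigma^2(1-2^{1-Q})$ and $\sigma^2$. By (A.3), on $G_m$ and for large $m$,

$$P\{u\le T_m/y_m<u+\eta\mid\mathcal F_m\}=j_m^{-u^2/\sigma_m^2+o(1)}-j_m^{-(u+\eta)^2/\sigma_m^2+o(1)}\ge j_m^{-s}.$$

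These conditional probabilities a.s. have infinite sum. By Lévy's conditional Borel–Cantelli lemma, $u\le T_m/y_m<u+\eta$ infinitely often, a.s. Thus $\{\zeta_n(\varphi)\}_{n\in N}$ a.s. has a limit point within $2\eta$ of $u$. Let $\eta\downarrow0$. ∎

### A.2. Proof of Theorem 3

Both constructions force $b_n$ and $R_n$ onto opposite sides of a prescribed interval. For $0<t<1$ let $n(t)=\min\{n:t_n<t\}$. This function is nonincreasing, and $n(t)>1/t$. For $n=n(t)$ we have $nt>k_n\ge k_{n-1}\ge(n-1)t$, so $|k_n-nt|\le1$.

Fix $x$. Suppose that $0<r_m<r_m'\to0$, that $H(r_m)>0$, and that $n_m=n(H(r_m))$ satisfies

$$n_m[H(r_m')-H(r_m)]\le2\tag{A.6}$$

for large $m$. Then $b_{n_m}<r_m$. The number of the first $n_m$ observations in $B(x,r_m')$ is binomial, with mean $k_{n_m}+O(1)$ and variance tending to infinity. Hence $P\{R_{n_m}>r_m'\}\to\frac12$. By Fatou's lemma and the Hewitt–Savage zero–one law, almost surely

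$$b_{n_m}<r_m<r_m'<R_{n_m}\quad\text{for infinitely many }m.\tag{A.7}$$

*Case* (a). Let $q_m=2^{m+4}$ for $m\ge1$. Choose $\ell_m\to0$, with $1/\ell_m$ an integer, such that $a_n\le q_m^{-3}$ for all $n\ge1/(8\ell_m)$. Writing $\ell=\ell_m$ and $q=q_m$, define

$$O_m=\bigcup_{i\in\mathbf Z}\Big(i\ell,\ i\ell+\frac{2\ell}q\Big)\ \cup\ \bigcup_{i\in\mathbf Z}\Big(\frac{i\ell}q,\ \frac{i\ell}q+\frac\ell{q^2}\Big).$$

The compact set $F=[0,1]\setminus\bigcup_mO_m$ has measure at least $1-\sum_m3/q_m=13/16$. Let $f=1_F/\lambda(F)$, and let $x\in F$ be a Lebesgue point.

There is an open interval $I\subset[\ell,3\ell]$ of length $2\ell/q$ such that $x+I$ is an interval of the first union. The interval $x-I$ contains an interval of the second union. We thus obtain radii

$$\ell_m\le r_m<r_m'=r_m+\ell_m/q_m^2\le3\ell_m$$

with $0<H(r_m)=H(r_m')\le8\ell_m$. So (A.6) holds, and $a_{n_m}\le q_m^{-3}$. For $n=n_m$ as in (A.7),

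$$\bar g_n^*(x)-g_n^*(x)=\bar g_n^*(x)\Big(1-\frac{b_n}{R_n}\Big)\ge\frac{f(x)+o(1)}{3q_m^2}.$$

Dividing by $a_{n_m}$ proves the assertion.

*Case* (b). We take $f=\kappa\,(1_{[0,1]^p}+\sum_{m\ge1}f_m)$, where $\kappa$ is a normalizing constant. To define $f_m$, divide the unit cube into cubes of side $\ell_m$. Spread mass $\eta_m\ell_m^p$ uniformly over a ball of radius $\delta_m$ about the center of each, so that $\int f_m=\eta_m$.

Start with $\eta_1=\frac12$, and choose the parameters recursively in the following order.

1. Take $\ell_m\le1/m$, with $1/\ell_m$ an integer, so small that $\tau_m=\frac12c_0(\ell_m/(4m))^p<1$ and $a_n+\varepsilon_n\le\eta_m/m$ for all $n\ge1/\ell_m$.
2. Take $\delta_m\le\ell_m/(4m)$ so small that $pc_0\delta_m\sup(1+f_1+\dots+f_{m-1})\le1/n(\tau_m)$.
3. Put $\eta_{m+1}=\frac12\min\{\eta_m,1/n(\tau_m)\}$.

Then $\frac12\le\kappa\le1$ and $\sum_{i>m}\eta_i\le1/n(\tau_m)$.

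Let $d_m$ be the distance from $x$ to the nearest center of level $m$. The set $\{x:d_m<\ell_m/m\}$ has measure at most $c_0m^{-p}$, which is summable. So almost every $x$ in the open unit cube is regular and satisfies $\ell_m/m\le d_m\le\sqrt p\,\ell_m$ for large $m$. Fix such an $x$, and put

$$r_m=(d_m-\delta_m)/2,\qquad r_m'=(d_m+\delta_m)/2.$$

For large $m$ we have $\tau_m\le H(r_m)\le C\ell_m^p\le\ell_m$, and hence $1/\ell_m<n_m\le n(\tau_m)$.

The annulus between $r_m$ and $r_m'$ has volume at most $pc_0\delta_m$. It misses the support of $f_m$, because $r_m'<d_m-\delta_m$. By choices 2 and 3, its $\mu$-measure is at most $2/n(\tau_m)$. Thus (A.6) holds.

For $n=n_m$ as in (A.7), the annulus between $2b_n$ and $2R_n$ contains a whole ball of level $m$. Also $R_n\sim b_n\le\sqrt p\,\ell_m$. Using (2.8), we find

$$m_K(R_n)-m_K(b_n)=\frac{H(2R_n)-H(2b_n)}{c_0(2R_n)^p}+m_K(b_n)\Big(\frac{b_n^p}{R_n^p}-1\Big)\ge c\eta_m-O(\varepsilon_n).$$

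Lemma 1 gives $g_n(x)-m_K(R_n)=O(\varepsilon_n)$ a.s. Since $a_n+\varepsilon_n\le\eta_m/m$, the ratio $[g_n(x)-\bar g_n(x)]/a_n$ tends to infinity along these indices. ∎
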